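\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Equivalence of diffusive networks with one mobile zone\\
to MRMT and MINC models by orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite connected networks of compartments that exchange a solute
by diffusion, with input and output in a single mobile zone. Rapaport,
Rojas-Palma, de Dreuzy and Ram\'irez proved that such a network, when it is a
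minimal representation, is equivalent to a star ({\em multi-rate mass
transfer} model) and to a chain ({\em multiple interacting continua} model).
We give a short self-contained proof. The star is obtained by projecting the
vector of uniform concentration on eigenspaces, and the chain by projecting it
on Krylov subspaces. In both cases the new volumes and exchange rates are
squared norms, so no analysis of signs is required. Without minimality, the
same proof gives a star and a chain with the same input-output map and possibly
fewer compartments.

\medskip
\noindent{\bf Key-words.} Mass transfer models, compartmental systems,
positive realization, Krylov subspaces.

\medskip
\noindent{\bf AMS subject classifications.} 93B17, 93B11, 15B48.
\end{abstract}

\section{Introduction}

A solute carried through a soil or a fractured rock spends part of its time in
flowing water and part of it in stagnant pores, which it reaches by diffusion.
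Two descriptions of the stagnant water are in common use. The Multi-Rate Mass
Transfer model (MRMT) \cite{HG} attaches each stagnant compartment directly to
the flowing one. The Multiple INteracting Continua model (MINC) \cite{PN} places
the compartments one behind another. Actual pores may be connected in far more
complicated ways. Rapaport, Rojas-Palma, de Dreuzy and Ram\'irez \cite{RRDR}
showed that the two models nevertheless reproduce the input-output behavior of
general networks. The purpose of this note is to simplify the proof.

The setting is that of \cite{RRDR}. There are $n\geq2$ zones, with volumes $V_i$
and concentrations $X_i$, and zones $i$ and $j$ exchange solute at a rate
$d_{ij}=d_{ji}\geq0$. Water flows through zone $1$ only, which is called
{\em mobile}. The input $u$ is the incoming concentration and the output is
$y=X_1$. When the unit of time is the renewal time of the mobile zone, the mass
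balance reads
\begin{equation}\label{sys}
\dot X=AX+Bu,\qquad y=CX,
\end{equation}
where $B=(1,0,\dots,0)'$, $C=B'$, and the prime denotes transposition. The
admissible matrices $A$ are the following.

\begin{assumptions}\label{H}
One has $A=-BB'-V^{-1}M$, where $V$ is diagonal with positive diagonal entries
$V_1,\dots,V_n$, and $M$ is symmetric with
\begin{enumerate}[label=\roman*.,nosep]
\item $M$ irreducible, that is, the graph of its nonzero off-diagonal entries is
connected;
\item $M_{ii}>0$ for all $i$;
\item $M_{ij}=-d_{ij}\leq0$ for all $i\neq j$;
\item all row sums of $M$ equal to zero.
\end{enumerate}
\end{assumptions}

The main result of \cite[Theorems 5.1 and 6.2]{RRDR} states that a minimal
representation satisfying Assumptions \ref{H} is equivalent to a MRMT structure
and to a MINC structure. The difficulty is to obtain positive volumes and rates
together with the required pattern of zeros. In \cite{RRDR}, the star comes from
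a diagonalization, with a Vandermonde argument showing that the subsequent
rescaling is invertible. The chain is then derived from the star through the
Lanczos algorithm, a Cholesky factorization, a tridiagonalization criterion and
the Perron--Frobenius theorem.

Both structures have a long history in other fields. Read as
resistor-capacitor circuits, they are the forms of Foster and Cauer
\cite{Fo,Ca}, obtained from the partial fractions and the Stieltjes continued
fraction of a transfer function. A star is associated with a reversible Markov
chain in \cite[Section 3.2]{FL}, through interlacing of eigenvalues. Chains can
be computed by a Lanczos tridiagonalization followed by a factorization
\cite[Section 2]{DZ}. In a multi-input setting, \cite{DMZ} rescales a Lanczos
basis by the coordinates of the constant vector, which are assumed there to be
nonzero.

The closest precedents for our treatment of the chain are the following. The
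Cauer ladder network method \cite{MKSS,HI} computes the elements of a ladder from
two orthogonal families generated by recurrences. The vectors $w_k$ of Section
\ref{secMINC} are the residuals of Stiefel's conjugate residual method \cite{St}
for the equation $Ax=\one$, and their orthogonality is classical, as is the link
between such methods and continued fractions \cite{HS}. Our star is the one of
\cite{RRDR}. The contribution here is the proof: each structure is defined
directly by projections of one vector, and a single lemma then yields all of
Assumptions \ref{H} at once. Apart from orthogonal projection, we use only the
spectral theorem (for the star) and the Cayley--Hamilton theorem (for the chain).

Sections \ref{secprel} and \ref{secmin} introduce two scalar products and the
notion of equivalence. Section \ref{secconf} contains the common lemma. It is
applied to the star in Section \ref{secMRMT} and to the chain in Section
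\ref{secMINC}. Section \ref{secex} revisits the examples of \cite{RRDR}.

\section{Notations and preliminary results}\label{secprel}

We write $\one=(1,\dots,1)'$. A tilde removes the first entry of a vector, or the
first row and column of a matrix. A bar marks the data of a second system, of
dimension $m$. In particular $\bar B=\bar C'=(1,0,\dots,0)'\in\R^m$. For
$x,y\in\R^n$, set
\[
\ip{x}{y}=x'Vy,\qquad [x,y]=-\ip{x}{Ay}.
\]
The first form is a scalar product. Orthogonality refers to it unless the second
form is specified.

\begin{lemma}\label{lemforms}
Under Assumptions \ref{H}, $[\cdot,\cdot]$ is a scalar product, $A$ is
invertible, and
\begin{equation}\label{one}
A\one=-B,\qquad [x,\one]=\ip{x}{B}=V_1x_1\quad(x\in\R^n).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $-VA=V_1BB'+M$ is symmetric. Since $M\one=0$, we have (\ref{one}) and
\begin{equation}\label{energy}
[x,x]=V_1x_1^2+\sum_{i<j}d_{ij}(x_i-x_j)^2 .
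\end{equation}
The graph is connected, so this sum vanishes only for $x=0$. In particular,
$Ax=0$ implies $x=0$.
\end{proof}

\section{About equivalence and minimality}\label{secmin}

\begin{defi}
Two linear systems are {\em equivalent} if, started from the zero state, they
give the same output for every input. A system is a {\em minimal representation}
if no system of smaller dimension is equivalent to it. A {\em link} from
$(\bar A,\bar B,\bar C)$ to $(A,B,C)$ is an injective $n\times m$ matrix $R$ such
that
\[
AR=R\bar A,\qquad R\bar B=B,\qquad CR=\bar C .
\]
\end{defi}

\begin{lemma}\label{lemlink}
Two systems joined by a link $R$ are equivalent, and $m\leq n$. If $(A,B,C)$ is
minimal, then $R$ is invertible and $\bar A=R^{-1}AR$.
\end{lemma}

\begin{proof}
If $\dot Z=\bar AZ+\bar Bu$ and $Z(0)=0$, then $X=RZ$ solves (\ref{sys}) with
$X(0)=0$, and $CX=\bar CZ$. Injectivity gives $m\leq n$, and minimality gives
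$m\geq n$.
\end{proof}

\begin{remark}
The equality $m=n$ also follows if $(A,B)$ is assumed controllable, because the
range of $R$ contains all the vectors $A^kB=R\bar A^k\bar B$.
\end{remark}

\section{The MRMT and MINC configurations}\label{secconf}

\begin{defi}
Let $A$ satisfy Assumptions \ref{H}. It is called a {\em MRMT matrix} if
$\tilde A$ is diagonal, and a {\em MINC matrix} if $A$ is tridiagonal.
\end{defi}

In both configurations, each zone $k\geq2$ is attached to exactly one earlier zone
$p(k)$. For the star $p(k)=1$, and for the chain $p(k)=k-1$. The next lemma
produces such a network from two orthogonal families. One may think of $r_k$ as
the new zone $k$, and of $w_k$ as this zone together with all those behind it.

\begin{lemma}\label{lemkey}
Let $A$ satisfy Assumptions \ref{H}, let $m\geq2$, and let $1\leq p(k)<k$ for
$k=2,\dots,m$. Suppose that $w_1=\one,w_2,\dots,w_m$ and $r_1=B,r_2,\dots,r_m$ are
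vectors of $\R^n$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item the $w_k$ are nonzero, are pairwise orthogonal for $[\cdot,\cdot]$, and span
an $A$-invariant subspace;
\item the $r_k$ are pairwise orthogonal for $\ip{\cdot}{\cdot}$;
\item $\displaystyle\sum_{k=1}^m z_kr_k=z_1w_1+\sum_{k=2}^m(z_k-z_{p(k)})\,w_k$
for every $z\in\R^m$.
\end{enumerate}
Then $R=(r_1\ \cdots\ r_m)$ is a link from a system $(\bar A,\bar B,\bar C)$ that
satisfies Assumptions \ref{H}, whose only edges are the pairs $\{p(k),k\}$, and
whose volumes and rates are
\[
\bar V_k=\ip{r_k}{r_k},\qquad \bar d_{p(k),k}=[w_k,w_k].
\]
\end{lemma}

\begin{proof}
By (a), the $w_k$ are a basis of an invariant subspace $E$. By (c), $R$ maps $\R^m$
into $E$, and $Rz=0$ forces $z_1=0$ and $z_k=z_{p(k)}$, hence $z=0$. Thus $R$ is a
bijection onto $E$, and $AR=R\bar A$ for a unique matrix $\bar A$. We have
$R\bar B=r_1=B$. By (b) and (\ref{one}), $r_2,\dots,r_m$ have first entry zero, so
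$CR=\bar C$. Hence $R$ is a link.

By (b), $\bar V=R'VR$ is diagonal with positive diagonal entries, and
$\bar V_1=V_1$. The matrix $-\bar V\bar A=-R'VAR$ is symmetric. By (c), (a) and
(\ref{one}), its quadratic form is
\[
[Rz,Rz]=V_1z_1^2+\sum_{k=2}^m[w_k,w_k]\,(z_k-z_{p(k)})^2 .
\]
Let $\bar M$ be the symmetric matrix of the last sum. Its nonzero off-diagonal
entries are the numbers $-[w_k,w_k]<0$, located on the edges $\{p(k),k\}$. These
edges connect every zone to zone $1$. Its row sums are zero, and so its diagonal is
positive. Thus $\bar M$ has properties i--iv, and
$-\bar V\bar A=\bar V_1\bar B\bar B'+\bar M$ gives
$\bar A=-\bar B\bar B'-\bar V^{-1}\bar M$.
\end{proof}

\section{Equivalence with MRMT structure}\label{secMRMT}

The matrix $\tilde V\tilde A=-\tilde M$ is symmetric. By the spectral theorem,
$\R^{n-1}$ is therefore the sum of the eigenspaces of $\tilde A$, and these are
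orthogonal for the scalar product defined by $\tilde V$. Let $v_2,\dots,v_m$ be the
nonzero components of $\tilde\one$ in these eigenspaces, with eigenvalues
$\lambda_2,\dots,\lambda_m$. Set
\[
w_1=\one,\qquad r_1=B,\qquad
w_k=r_k=\begin{pmatrix}0\\ v_k\end{pmatrix}\quad(k=2,\dots,m).
\]

\begin{prop}\label{propstar}
Under Assumptions \ref{H}, these vectors satisfy the hypotheses of Lemma
\ref{lemkey} with $p(k)=1$.
\end{prop}

\begin{proof}
We have $m\geq2$ because $\tilde\one\neq0$. Property (b) holds by construction, and
(c) is the identity $B=\one-r_2-\dots-r_m$. In particular the span of the $w_k$
contains $B$. It is invariant, because $A\one=-B$ and
\[
Ar_k\in\lambda_kr_k+\R B\qquad(k\geq2).
\]
For distinct $j,k\geq2$, this relation gives
$[r_j,r_k]=-\lambda_k\ip{r_j}{r_k}=0$. Finally $[r_k,\one]=0$ for $k\geq2$, by
(\ref{one}). The $w_k$ being nonzero, (a) follows.
\end{proof}

Combining this with Lemmas \ref{lemkey} and \ref{lemlink} gives the first half of
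the result.

\begin{theorem}\label{thMRMT}
Every system $(A,B,C)$ satisfying Assumptions \ref{H} is equivalent to a MRMT
system with at most $n$ zones. If $(A,B,C)$ is minimal, there is an invertible
matrix $R$ such that $R^{-1}AR$ is a MRMT matrix, $R^{-1}B=B$ and $CR=C$.
\end{theorem}

\section{Equivalence with MINC structure}\label{secMINC}

The chain is built from the original network, independently of the star. Consider
the Krylov subspaces
\[
\K_0=\{0\},\qquad \K_k=\operatorname{span}(B,AB,\dots,A^{k-1}B),
\]
and let $P_k$ be the orthogonal projection on $\K_k$. By the Cayley--Hamilton
theorem, $A^{-1}$ is a polynomial in $A$, so $\one=-A^{-1}B$ belongs to one of these
subspaces. Let $m$ be the least index such that $\one\in\K_m$, and set
\[
w_k=\one-P_{k-1}\one,\qquad r_k=P_k\one-P_{k-1}\one\qquad(k=1,\dots,m).
\]

\begin{prop}\label{propchain}
Under Assumptions \ref{H}, these vectors satisfy the hypotheses of Lemma
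\ref{lemkey} with $p(k)=k-1$.
\end{prop}

\begin{proof}
We have $w_1=\one$, and $r_1=P_1\one=B$ because $\one-B$ is orthogonal to $B$. Also
$m\geq2$, because $\one\notin\R B$.

(a) The $w_k$ are nonzero by the choice of $m$. Since $A\one=-B$,
\[
Aw_j\in-B+A\K_{j-1}\subset\K_j .
\]
For $j<k$, the vector $w_k$ is orthogonal to $\K_{k-1}\supset\K_j$, and therefore
$[w_k,w_j]=-\ip{w_k}{Aw_j}=0$. Hence the $w_k$ are $m$ independent vectors of $\K_m$.
As $\dim\K_m\leq m$, they span $\K_m$. This subspace contains each $Aw_j$, so it is
invariant.

(b) Each $r_k$ lies in $\K_k$ and is orthogonal to $\K_{k-1}$.

(c) We have $r_k=w_k-w_{k+1}$ for $k<m$ and $r_m=w_m$, so (c) is a summation by
parts.
\end{proof}

Lemmas \ref{lemkey} and \ref{lemlink} now give the second half.

\begin{theorem}\label{thMINC}
Every system $(A,B,C)$ satisfying Assumptions \ref{H} is equivalent to a MINC
system with at most $n$ zones. If $(A,B,C)$ is minimal, there is an invertible
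matrix $R$ such that $R^{-1}AR$ is a MINC matrix, $R^{-1}B=B$ and $CR=C$.
\end{theorem}

\section{Examples and discussion}\label{secex}

We apply the construction to the two networks of \cite[Section 7]{RRDR}, using the
volumes and rates listed there. Rates that are not mentioned are zero.

\subsection{Example 1}

The volumes are $1,1,2,3$, and the rates are $d_{12}=1$, $d_{13}=2$ and
$d_{14}=d_{23}=d_{24}=3$. Here $AB=(-7,1,1,1)'$, so $\one=AB+8B\in\K_2$ and $m=2$.
With $w_2=r_2=(0,1,1,1)'$ we get $\bar V_2=6$ and $\bar d_{12}=6$. This network is not
minimal. The two-zone model that \cite{RRDR} obtains by merging the immobile zones
is thus a case of the general construction.

\subsection{Example 2}

There are five zones of volume $1$, with $d_{12}=d_{34}=d_{45}=1$, $d_{13}=2$ and
$d_{35}=3$. The projections of Section \ref{secMINC} give $m=5$ and the following
values, where the rates are computed from (\ref{energy}).
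\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l|c|c}
k & w_k' & r_k' & \bar V_k & \bar d_{k-1,k}\\ \hline
1 & (1,1,1,1,1) & (1,0,0,0,0) & 1 & \\
2 & (0,1,1,1,1) & \frac35(0,1,2,0,0) & 9/5 & 3\\
3 & \frac15(0,2,-1,5,5) & \frac13(0,2,-1,1,3) & 5/3 & 6\\
4 & \frac2{15}(0,-2,1,5,0) & \frac2{111}(0,2,-1,31,-12) & 40/111 & 8/9\\
5 & \frac4{185}(0,-14,7,5,10) & \frac4{185}(0,-14,7,5,10) & 32/185 & 224/1369
\end{array}
\]
These fractions agree with the decimal values of the MINC volumes and rates in
\cite{RRDR}. The chain has rational parameters whenever $V$ and $M$ are rational,
since its construction involves neither eigenvalues nor square roots.

\begin{remark}
Taking $z=(1,\dots,1)'$ in (c) gives $\one=r_1+\dots+r_m$, and so
$\sum_k\bar V_k=\ip{\one}{\one}=\sum_iV_i$. Both constructions preserve the total
volume. In the minimal case $R^{-1}=\bar V^{-1}R'V$, so the concentration in the new
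zone $k$ is $\ip{r_k}{X}/\ip{r_k}{r_k}$.
\end{remark}

\begin{remark}
A proof by tridiagonalization first finds an orthonormal basis with the right
pattern of zeros. It must then show that the coordinates of $\one$ in this basis
are nonzero, and that rescaling by them gives the right signs. Here these steps
disappear. The vectors $r_k$ already add up to $\one$, the $w_k$ are nonzero by the
definition of $m$, and the rates are their squared norms. The signs of the entries
of $M$ serve only to prove that $[\cdot,\cdot]$ is positive definite.
\end{remark}

\section{Conclusion}

For a finite connected diffusive network with input and output in one mobile zone,
the equivalent MRMT and MINC models are two orthogonal decompositions of the state
of uniform concentration. The star uses the eigenspaces of the immobile part, and
the chain uses the Krylov subspaces generated from the mobile zone. In each case,
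Pythagoras' theorem gives the volumes and the exchange rates. This proves the
equivalence theorems of \cite{RRDR} in full. Minimality is used only at the last
step, to ensure that the new model has as many zones as the original one.

\end{document}
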